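\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}
\numberwithin{equation}{section}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Cc}{\mathbb{C}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\db}{\bar\partial}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\begin{document}
\title[The least wave resistance of a slow ship]{The least wave resistance of a slow ship in Michell's theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the least value of Michell's wave resistance among the nonnegative hulls of a given volume over a bounded convex center plane, in deep and unbounded water. We determine the exact exponential rate at which this value tends to zero with the speed $U$. It equals $\exp(-(\ell+o(1))g/U^2)$, where the length $\ell$ is given by an extremal problem for subharmonic functions. Every smaller rate is reached by smooth hulls whose slopes are bounded independently of the speed. For a rectangle of length $L$ and draft $T$, we prove that $\ell=L+\kappa(LT^2)^{1/3}+O(L^{-1/3}T^{4/3})$ as $T/L\to0$, with $\kappa=3^{3/2}2^{-13/3}\pi^{-3}\Gamma(1/3)^6\approx3.073$.
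\end{abstract}
\maketitle

\section{Introduction}

A ship which advances at a constant speed $U$ loses energy to the waves that it leaves behind. Michell's formula~\cite{Michell} expresses the resulting force as a quadratic functional of the hull function. Since the 1930's, one has tried to make this functional as small as possible for a given length, draft and displacement (see~\cite{Kostyukov,Maruo_Bessho,Wehausen}). There are hull functions which make no waves, but they change sign or have infinite extent: Krein proved that a nonnegative hull of finite size always has a positive wave resistance (see~\cite[Chapter~6]{Kostyukov}; we follow the account in~\cite{DPR}).

Dambrine, Pierre and Rousseaux~\cite{DPR} obtained a well-posed problem by adding a viscous term to Michell's integral. Working with a truncated integral, they also showed that the minimal value tends to the least wave resistance as this term is removed. The support of the hull was later made part of the unknown~\cite{DP1,DP2}. These results do not say how small the least wave resistance is.

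In this paper, we answer this question at low speed, on the exponential scale. Let $v=g/U^2$, and let $m(v)$ be the infimum of Michell's integral among the nonnegative hulls of a given volume over a bounded convex center plane. We prove in Theorem~\ref{theomain} that
\begin{equation}
\label{law}
m(v)=e^{-(\ell+o(1))v}\qquad\mbox{as }v\to\infty,
\end{equation}
and we identify the length $\ell$ through an extremal problem of potential theory. The lower bound is a quantitative form of Krein's theorem, and it holds at every speed with an algebraic prefactor. For a rectangle of length $L$ and draft $T$, we prove in Theorem~\ref{theoslender} that, as $T/L\to0$,
\begin{equation}
\label{slender}
\ell=L+\kappa\,(LT^2)^{1/3}+O\big(L^{-1/3}T^{4/3}\big),\qquad \kappa=\frac{3^{3/2}\,\Gamma(1/3)^6}{2^{13/3}\,\pi^3}\approx3.073.
\end{equation}
For comparison, wall-sided ships cannot have an exponent larger than $L$ (Remark~\ref{remwall}), and the attenuation of the longest waves at depth $T$ accounts only for an additional $2T$. A small draft is therefore worth much more than this attenuation suggests.

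When the unknown is a function of $x$ alone, the exponent $L$ is classical in antenna and signal theory~\cite{Dolph,Fuchs,Maas}. We know of no earlier determination of the exponent for a two-dimensional center plane. The exponentially small waves studied by Trinh and Chapman~\cite{Trinh_Chapman} belong to a different problem, namely a nonlinear plane flow past a given hull.

The difficulty lies in the sign constraint. The wave amplitude is the restriction to a complex parabola of the Laplace transform of the hull. The transform of a nonnegative function satisfies the classical ridge inequality~\cite{Linnik_Ostrovskii}, and we show that, on the exponential scale, positivity costs nothing more. The closest result of this kind is due to Bergweiler and Eremenko~\cite{BE}, who characterized the limiting potentials of polynomials with positive coefficients by the inequality $u(z)\le u(|z|)$. Their theorem guided our formulation. Our proof is different, since a positive function of two variables has to be recovered from data on a curve. It relies on H\"ormander's $L^2$ estimates~\cite{Hormander}.

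Our results concern Michell's functional. Its accuracy for real ships at low Froude numbers is limited~\cite{Gotman}, and we make no claim about the nonlinear or viscous flow.

Section~\ref{sec2} introduces the problem and the exponent. The law~\eqref{law} is proved in Section~\ref{sec3}, and the expansion~\eqref{slender} in Section~\ref{sec4}.

\section{Formulation of the optimization problem}
\label{sec2}
The fluid has density $\rho$ and is infinitely deep and laterally unbounded. The $x$-axis is the direction of motion, $z$ is the depth, and we write $X=(x,z)$. A unit of length is fixed, and $B$ is the closed unit disc of $\Rr^2$. The center plane $\Omega$ is a nonempty, bounded, open and convex subset of $\{z>0\}$. The main example is the rectangle $(-L/2,L/2)\times(0,T)$ of~\cite{DPR}. We fix $X_0$ and $r_0>0$ such that $X_0+r_0B\subset\Omega$.

A hull is described by its half-breadth $f$. For a half-volume $V>0$, we set
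$$C_V=\Big\{f\in L^1(\Omega)\ :\ f\ge0,\ \int_\Omega f\,dX=V\Big\}.$$
For $v>0$ and $p,q\in\Cc$, let
$$\Lap f(p,q)=\int f(x,z)\,e^{v(px+qz)}\,dxdz,\qquad A_f(p)=\frac{\Lap f(p,p^2)}{\Lap f(0,0)}.$$
After an integration by parts in $x$, Michell's formula becomes
\begin{equation}
\label{defR}
R(v,f)=\frac{4\rho gv^3V^2}{\pi}\int_1^\infty|A_f(i\lambda)|^2\frac{\lambda^4}{\sqrt{\lambda^2-1}}\,d\lambda .
\end{equation}
This defines $R(v,f)\in[0,+\infty]$ for all $f\in C_V$. The {\bf least wave resistance} is
$$m(v)=\inf_{f\in C_V}R(v,f).$$
Our lower bounds hold in $C_V$, and our upper bounds use hulls in $C_c^\infty(\Omega)$. Thus the results are the same for every intermediate class, such as the Sobolev class of~\cite{DPR}.

We now define the exponent. Throughout, we write $p=k+i\xi$ and
$$Y(p)=(\re p,\re p^2)=(k,k^2-\xi^2),\qquad E=\{i\lambda\ :\ \lambda\in\Rr,\ |\lambda|\ge1\}.$$
We also set $E_N=E\cap\{|p|\le N\}$. Given a compact convex set $K\subset\Rr^2$, we say that a pair $(\Phi,G)$ is {\it $K$-admissible} if
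\begin{itemize}
\item $G:\Rr^2\to\Rr$ is convex and all its subgradients belong to $K$;
\item $\Phi:\Cc\to[-\infty,+\infty)$ is subharmonic;
\item $\Phi(p)\le G(Y(p))$ for all $p\in\Cc$, with equality for all $p\in\Rr$.
\end{itemize}
We set
\begin{equation}
\label{defgamma}
\gamma(K)=\sup\Big\{\Phi(0)-\sup_E\Phi\ :\ (\Phi,G)\mbox{ is $K$-admissible}\Big\},\qquad\gamma=\gamma(\overline\Omega),\qquad\ell=2\gamma.
\end{equation}
For $f\in C_V$, the functions $v^{-1}\log|A_f|$ and $v^{-1}\log(\Lap f/V)$ form an $\overline\Omega$-admissible pair; the third condition is then the ridge inequality. The speed and the volume do not appear in~\eqref{defgamma}.

\section{Resolution of the problem at low speed}
\label{sec3}
In this section, $C$ denotes various constants which are independent of $v$.

\subsection{A lower bound valid at every speed}
We begin with some properties of the exponent.
\begin{lem}
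\label{lemgamma}
The map $K\mapsto\gamma(K)$ is nondecreasing, and $\gamma(tK)=t\gamma(K)$ for $t>0$. Moreover, $0<\gamma<\infty$, and $\gamma(\overline\Omega+\delta B)\le(1+\delta/r_0)\gamma$ for $\delta>0$.
\end{lem}
\begin{proof}
The first two claims follow from the definition. For $X=(x,z)$, the function $X\cdot Y(p)$ is harmonic and equals $-\lambda^2z$ at $p=i\lambda$. Adding $(X\cdot Y(p),X\cdot y)$ to an admissible pair, we find $\gamma(K+X)\ge\gamma(K)+z$ if $z\ge0$. Hence $\gamma\ge\gamma(\{X_0\})>0$. The last claim follows in the same way from the inclusion
$$\overline\Omega+\delta B+(\delta/r_0)X_0\subset(1+\delta/r_0)\overline\Omega.$$
Finally, every $\overline\Omega$-admissible pair satisfies $\Phi\le\Phi(0)+C$ on $\{|p|\le2\}$, with $C=C(\Omega)$. Let $\omega_0>0$ be the harmonic measure of $E$ at $0$ in $\{|p|<2\}\setminus E$. Then $\Phi(0)\le\omega_0\sup_E\Phi+(1-\omega_0)(\Phi(0)+C)$, so $\gamma\le C/\omega_0$.
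\end{proof}

\begin{prop}
\label{proplower}
There is a constant $c=c(\Omega)>0$ such that, for all $v>0$ and all $f\in C_V$,
$$R(v,f)\ge c\,\rho gV^2\frac{v^3}{1+v}\,e^{-2\gamma v}.$$
\end{prop}
\begin{proof}
Let $\eta=1/(1+v)$, and define $\Phi$ and $G$ by
$$e^{2v\Phi(p)}=\frac1\eta\int_1^{1+\eta}|A_f(tp)|^2dt,\qquad e^{2vG(y)}=\frac1{\eta V^2}\int_1^{1+\eta}\big(\Lap f(ty_1,t^2y_2)\big)^2dt.$$
The logarithm of the norm of a Hilbert-valued holomorphic function is subharmonic, so $\Phi$ is subharmonic. Integrals of log-convex functions are log-convex, so $G$ is convex. Its gradient is an average of points $(tx,t^2z)$ with $(x,z)\in\Omega$ and $1\le t\le1+\eta$. Since $f\ge0$, the pair $(\Phi,G)$ is $(\overline\Omega+C\eta B)$-admissible. As $\Phi(0)=0$, Lemma~\ref{lemgamma} gives $\sup_E\Phi\ge-\gamma-C\eta$.

On the other hand, $|A_f(-i\lambda)|=|A_f(i\lambda)|$, and a change of variable gives
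\begin{equation}
\label{supL2}
\sup_Ee^{2v\Phi}\le\frac2\eta\int_1^\infty|A_f(i\lambda)|^2\frac{d\lambda}\lambda .
\end{equation}
The weight in~\eqref{defR} is larger than $1/\lambda$, and $v\eta\le1$. The claim follows.
\end{proof}

\subsection{Construction of nonnegative hulls}
We now turn an admissible pair into a family of hulls. We first improve the behavior of the pair near the real axis.
\begin{lem}
\label{lemreg}
Let $K$ be compact and convex, and let $\gamma_0<\gamma(K)$, $\eta>0$ and $N>1$. There is a $(K+\eta B)$-admissible pair such that $\Phi$ is continuous, $\Phi(0)=0$ and $\Phi\le-\gamma_0$ on $E_N$. Moreover, $D=G\circ Y-\Phi$ is locally Lipschitz in $\xi$ and
\begin{equation}
\label{estD}
|D|+|\xi\,\partial_\xi D|\le C_0(k)\,\xi^2\qquad\mbox{a.e. in }\{|\xi|\le1\},
\end{equation}
for some continuous function $C_0$.
\end{lem}
\begin{proof}
Take a $K$-admissible pair $(\Phi_0,G_0)$ with $\Phi_0(0)=0$ and $\sup_E\Phi_0<-\gamma_0$. Replacing $\Phi_0$ by $(\Phi_0(p)+\Phi_0(\bar p))/2$, we may assume that it is even in $\xi$. For a smooth probability density $j$ supported in $(-\delta,\delta)$, we set
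$$\Phi(p)=\int\Phi_0(p+t)j(t)\,dt,\qquad G(y)=\int G_0(y_1+t,\,y_2+2ty_1+t^2)j(t)\,dt.$$
For $y=Y(p)$, the argument of $G_0$ is $Y(p+t)$. The subgradients of $G$ are averages of points $(x+2tz,z)$ with $(x,z)\in K$. Hence the pair is $(K+\eta B)$-admissible for small $\delta$. The function $\Phi_0$ is continuous on $\Rr$ and upper semicontinuous on $\Cc$, so $\Phi-\Phi(0)\le-\gamma_0$ on the compact set $E_N$ for small $\delta$. We subtract $\Phi(0)$ from both functions.

Locally, $\Phi_0$ is the sum of a harmonic function and of the logarithmic potential of a finite measure. The function $p\mapsto\int\log|p+t|\,j(t)dt$ is continuous, and so is its analogue with $j''$. Thus $\Phi$ and $\partial_k^2\Phi$ are continuous.

Let $k$ vary in a bounded set, and let $|\xi|\le2$. Since $\partial_\xi^2\Phi\ge-\partial_k^2\Phi$, the function
$$u(\xi)=\Phi(k+i\xi)-\Phi(k)+C\xi^2$$
is convex for $C$ large. It is even and vanishes at $0$, so $u\ge0$. Since $G$ is Lipschitz, we have $|\partial_\xi(G\circ Y)|\le C|\xi|$, and admissibility gives $u\le C'\xi^2$. By convexity, $|u'(\xi)|\le u(2\xi)/|\xi|\le4C'|\xi|$ for $|\xi|\le1$. This proves~\eqref{estD}.
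\end{proof}

We will use H\"ormander's theorem~\cite[Theorem~4.4.2]{Hormander} in the following form. If $\psi$ is plurisubharmonic on $\Cc^n$ and if $\alpha$ is a $\db$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\psi}<\infty$, then the equation $\db u=\alpha$ has a solution such that
\begin{equation}
\label{hormander}
\int_{\Cc^n}|u|^2e^{-\psi}(1+|\zeta|^2)^{-2}\le\int_{\Cc^n}|\alpha|^2e^{-\psi}.
\end{equation}

\begin{prop}
\label{propconstr}
Let $K\subset\{z\ge0\}$ be compact and convex, and let $0<\gamma_0<\gamma(K)$, $\eta>0$ and $N>1$. For every large $v$, there is a probability density $f$ supported in $K+2\eta B$ such that
$$|A_f|\le Ce^{-v(\gamma_0-3\eta)}\qquad\mbox{on }E_N.$$
\end{prop}
\begin{proof}
We build a positive function from $G$, and we cancel its waves by a correction which is exponentially smaller at every point of $K+2\eta B$.

Let $(\Phi,G)$ be given by Lemma~\ref{lemreg}, and let $K_1=K+\eta B$, $K_2=K+2\eta B$ and $v\ge1$. We set
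$$R_0=2N^2+\frac{\gamma_0+2}\eta,\qquad s=\min\{R_0^{-2},\eta N^{-4}\},\qquad R_1=R_0+\frac{\operatorname{diam}K_2}{2s}.$$
Let $G_1(y)=G(y)+s|y|^2$, and let $G^*$ and $I$ be the Legendre transforms of $G$ and $G_1$. Then
\begin{equation}
\label{defI}
I(X)=\max_{y\in\Rr^2}\big(X\cdot y-G_1(y)\big)=\min_{X'\in K_1}\Big(G^*(X')+\frac{|X-X'|^2}{4s}\Big).
\end{equation}
The function $I$ is continuous and nonnegative. It vanishes at the subgradients of $G$ at $0$, which lie in $K_1$. A maximizer $y$ in~\eqref{defI} satisfies $X-2sy\in K_1$, so $|y|\le R_1$ when $X\in K_2$.

\smallskip
{\it Step 1: a positive function.} Let $(X_n,c_n)_{n\ge1}$ be a dense sequence in the epigraph of $G^*$, and set
$$f_1(X)=\frac v{4\pi s}\sum_{n\ge1}2^{-n}\exp\Big(-vc_n-\frac{v|X-X_n|^2}{4s}\Big).$$
By~\eqref{defI}, we have $f_1\le Cve^{-vI}$. On a compact set, the minimum in~\eqref{defI} is approximated to any given accuracy with finitely many $(X_n,c_n)$. Therefore
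\begin{equation}
\label{f1lim}
v^{-1}\log f_1\to-I\qquad\mbox{locally uniformly as }v\to\infty.
\end{equation}
Since $X_n\cdot y-c_n\le G(y)$, a Gaussian integration gives, for $\zeta=(p,q)\in\Cc^2$,
\begin{equation}
\label{Lf1}
|\Lap f_1(\zeta)|\le\exp\big(vG_1(\re\zeta)-vs|\im\zeta|^2\big).
\end{equation}

\smallskip
{\it Step 2: a subharmonic weight.} Let $\omega\ge0$ be a smooth convex function on $\Rr$ which vanishes on $[-R_1,R_1]$ and satisfies $\omega''(k)\ge2C_0(k)$ for $|k|\ge R_1+1$. We set $G_2(y)=G_1(y)+\omega(y_1)$. Choose $\theta\in(0,1]$ such that $\theta C_0(k)\le s$ for $|k|\le R_1+1$.

There exist $r\in(0,1/4)$ and a smooth function $\vartheta:\Rr\to[0,1]$ such that $\vartheta=0$ for $|\xi|\le2r$, $\vartheta=1$ for $|\xi|\ge1$, and $|\xi\vartheta'|+|\xi^2\vartheta''|\le\theta$. Indeed, it suffices to take a fixed smooth step function of $\theta'\log|\xi|$, with $\theta'$ small. We define the continuous function
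$$\Psi=G_2\circ Y-\vartheta(\xi)D.$$
The components of $Y$ are harmonic, so $G\circ Y$ is subharmonic and $\Delta|Y|^2\ge2$. In the sense of distributions, \eqref{estD} gives
\begin{align*}
\Delta\Psi&=(1-\vartheta)\Delta(G\circ Y)+\vartheta\Delta\Phi-2\vartheta'\partial_\xi D-\vartheta''D+s\Delta|Y|^2+\omega''(k)\\
&\ge-2\theta C_0(k)+2s+\omega''(k)\ge0.
\end{align*}
Thus $\Psi$ is subharmonic. We have $\Psi\le G_2\circ Y$, with equality for $|\xi|\le2r$. On $E_N$, we have $\Psi=\Phi+s\xi^4\le-\gamma_0+\eta$.

\smallskip
{\it Step 3: correction of the amplitude.} Let $A_1(p)=\Lap f_1(p,p^2)$ and $\sigma=sr^2$. By~\eqref{Lf1},
\begin{equation}
\label{A1}
|A_1(p)|\le\exp\big(vG_2(Y(p))-v\sigma(1+4k^2)\big)\qquad\mbox{for }|\xi|\ge r.
\end{equation}
Let $\chi(\xi)$ be a smooth cutoff, equal to $1$ for $|\xi|\le r$ and to $0$ for $|\xi|\ge2r$. On the support of $\db\chi$ we have $\Psi=G_2\circ Y$. By~\eqref{hormander} and~\eqref{A1}, the equation $\db u=A_1\db\chi$ has a solution with
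$$\int_\Cc|u|^2e^{-2v\Psi}(1+|p|^2)^{-2}\le Ce^{-2v\sigma}.$$
The function $A=\chi A_1-u$ is entire, and $A=-u$ near $E_N$. The mean value inequality on discs of a small fixed radius gives
\begin{equation}
\label{Asmall}
|A|\le Ce^{-v(\gamma_0-2\eta)}\qquad\mbox{on }E_N.
\end{equation}
By~\eqref{A1} and since $\Psi\le G_2\circ Y$, the entire function $A_2=A-A_1=(\chi-1)A_1-u$ satisfies
\begin{equation}
\label{A2}
\int_\Cc|A_2|^2e^{-2vG_2\circ Y}(1+|p|^2)^{-2}\le Ce^{-2v\sigma}.
\end{equation}

\smallskip
{\it Step 4: extension from the parabola.} We adapt the usual extension argument of~\cite[Section~4.4]{Hormander}. Let $w=q-p^2$ and $\mu=v(1+|p|^2)$. Let $\varphi(p,q)=\chi_1(\mu w)$, where $\chi_1$ is smooth, supported in the unit disc, and equal to $1$ on the disc of radius $1/2$. On the support of $\varphi$,
$$v\,|G_2(\re\zeta)-G_2(Y(p))|\le C\qquad\mbox{and}\qquad|w^{-1}\db\varphi|\le C\mu^2(1+|p|).$$
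For fixed $p$, this support has area at most $\pi\mu^{-2}$ in $q$. Consider the smooth $\db$-closed form $\alpha=A_2(p)w^{-1}\db\varphi$ and the plurisubharmonic weight $\psi=2vG_2(\re\zeta)+5\log(1+|p|^2)$. By~\eqref{A2}, we have $\int|\alpha|^2e^{-\psi}\le Cv^2e^{-2v\sigma}$.

Let $u_2$ solve $\db u_2=\alpha$ with the bound~\eqref{hormander}. It is holomorphic near $\{w=0\}$. Hence $M=\varphi A_2-wu_2$ is entire on $\Cc^2$, it satisfies $M(p,p^2)=A_2(p)$, and
$$\int_{\Cc^2}|M|^2e^{-2vG_2(\re\zeta)}(1+|\zeta|^2)^{-9}\le Cv^2e^{-2v\sigma}.$$
We apply the mean value inequality on balls of radius $1/v$. For $\re\zeta$ in any fixed bounded set, we obtain
\begin{equation}
\label{estM}
|M(\zeta)|\le Cv^3(1+|\zeta|)^9e^{v(G_2(\re\zeta)-\sigma)}.
\end{equation}

\smallskip
{\it Step 5: positivity.} Let $j$ be a smooth probability density supported in $B$, and let $j_v(X)=v^2j(vX)$. The function $J=\Lap j_v$ is independent of $v$, and it decays faster than any power of $|\zeta|$ when $\re\zeta$ is bounded. By Cauchy's theorem,
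$$f_2(X)=\Big(\frac v{2\pi}\Big)^2\int_{\Rr^2}(JM)(y+it)\,e^{-v(y+it)\cdot X}\,dt$$
is independent of $y\in\Rr^2$. By Fourier inversion, $\Lap f_2=JM$. Estimate~\eqref{estM} yields
\begin{equation}
\label{f2}
|f_2(X)|\le Cv^5e^{v(G_1(y)-y\cdot X-\sigma)}\qquad(X\in\Rr^2,\ |y|\le R_1).
\end{equation}
In particular, $|f_2|\le Cv^5e^{-v(I+\sigma)}$ on $K_2$. We set
$$f_3=\re(j_v*f_1+f_2).$$
The limit~\eqref{f1lim} also holds for $j_v*f_1$. Hence, for large $v$, we have $f_3\ge\frac12\,j_v*f_1>0$ on $K_2$. Since $I$ vanishes at an interior point of $K_2$, we also have $\int_{K_2}f_3\ge e^{-v\eta}$ for large $v$.

The transform of $j_v*f_1+f_2$ at $(p,p^2)$ is $J(p,p^2)A(p)$. The set $E_N$ is invariant under conjugation, so~\eqref{Asmall} gives
\begin{equation}
\label{Lf3}
|\Lap f_3(p,p^2)|\le Ce^{-v(\gamma_0-2\eta)}\qquad(p\in E_N).
\end{equation}

\smallskip
{\it Step 6: truncation.} By~\eqref{f2} and the bound $f_1\le Cve^{-vI}$, we have $|f_3(X)|\le Cv^5e^{v(G_1(y)-y\cdot X)}$ for $|y|\le R_1$. Let $X\notin K_2$ and $d=\operatorname{dist}(X,K_1)>\eta$. We choose $y$ of length $R_0$, directed from the projection of $X$ on $K_1$ towards $X$. Then $G_1(y)-y\cdot X\le1-R_0d$.

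For $|\lambda|\le N$, we also have $-\lambda^2z\le N^2(d+\eta)\le2N^2d$. Therefore
$$\int_{\Rr^2\setminus K_2}|f_3|\,e^{-v\lambda^2z}\,dX\le Cv^5\int_{\{d>\eta\}}e^{v(1-(\gamma_0+2)d/\eta)}\,dX\le Ce^{-v\gamma_0}.$$
Thus~\eqref{Lf3} remains true for the restriction of $f_3$ to $K_2$. Dividing this restriction by its integral, we obtain $f$.
\end{proof}

\subsection{The exponential law}
The two propositions together give our first main result.
\begin{theo}
\label{theomain}
Let $\Omega\subset\{z>0\}$ be nonempty, bounded, open and convex, let $V>0$, and let $\ell$ be defined by~\eqref{defgamma}. Then $0<\ell<\infty$ and
$$\lim_{v\to\infty}\frac1v\log m(v)=-\ell.$$
Moreover, for every $\ell'<\ell$, there are hulls $f_v\in C_V\cap C_c^\infty(\Omega)$ such that $R(v,f_v)\le e^{-\ell'v}$ for large $v$, and such that each derivative of $f_v$ is bounded independently of $v$.
\end{theo}
\begin{proof}
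By Lemma~\ref{lemgamma} and Proposition~\ref{proplower}, only the last assertion remains to be proved. Choose $\gamma_0>0$ and $t\in(0,1)$ such that $\ell'/2<\gamma_0<(1-t)\gamma$, and let $d=tr_0/4$. Choose $\eta\in(0,d/2)$ with $\gamma_0-3\eta>\ell'/2$, and $N>1$ with $dN^2\ge\gamma$.

Let $f$ be given by Proposition~\ref{propconstr} for $K=(1-t)\overline\Omega$. Let $f_0\ge0$ be a fixed smooth function of integral $V$, supported in $t(X_0+\frac12r_0B)$. We set $f_v=f_0*f$. Its derivatives are bounded by the sup norms of those of $f_0$. Its support lies in
$$(1-t)\overline\Omega+t\big(X_0+\tfrac34r_0B\big),$$
which is a compact subset of $\Omega\cap\{z\ge d\}$.

We have $A_{f_v}=A_{f_0}A_f$ and $|A_{f_0}|\le1$ on $E$, so $|A_{f_v}|\le Ce^{-v(\gamma_0-3\eta)}$ on $E_N$. For $\lambda\ge N$, we use $|A_{f_v}(i\lambda)|\le e^{-vd\lambda^2}$. By~\eqref{defR}, $R(v,f_v)\le Cv^3e^{-2v(\gamma_0-3\eta)}$, and the theorem follows.
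\end{proof}

The hulls $f_v$ may be taken proportional to $V$. For given $\ell'<\ell$ and small $V$, their slopes are therefore small uniformly in $v$, as the thin-ship approximation requires. Their viscous term is also bounded, and this has a consequence for the total resistance of~\cite{DPR}.
\begin{coro}
Let $\Omega=(-L/2,L/2)\times(0,T)$. Let $m_\epsilon(v)$ be the infimum of $R(v,f)+\epsilon\int_\Omega|\nabla f|^2$ among the $f\in C_V\cap H^1(\Omega)$ which vanish for $x=\pm L/2$ and for $z=T$. Then, for every $\beta\ge0$ and with $\epsilon=e^{-\beta v}$,
$$\lim_{v\to\infty}\frac1v\log m_\epsilon(v)=-\min\{\beta,\ell\}.$$
\end{coro}
\begin{proof}
By Poincar\'e's inequality, $m_\epsilon(v)\ge\max\{m(v),c\,\epsilon V^2\}$ for some $c>0$. The hulls $f_v$ give $m_\epsilon(v)\le e^{-\ell'v}+C\epsilon$ for every $\ell'<\ell$ and large $v$.
\end{proof}

\section{The exponent of a slender ship}
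\label{sec4}
We now compute $\gamma$ for a rectangle of small draft. By homogeneity, we may take
$$\overline\Omega=[-1,1]\times[0,h^3],\qquad h=(2T/L)^{1/3}.$$

The following picture motivates the construction, but it is not used in the proofs. For $h=0$, the extremal function is $\re\sqrt{1+p^2}$. The draft comes into play for $|p|\sim1/h$, where we look for $\Phi\approx|k|+hU(h^2p^2)$. The function $U(w)$ should be harmonic, except on an unknown set where the constraint $U(w)\le U(\re w)$ is an equality. This free boundary problem becomes linear when the complex gradient $Z$ of $U$ is taken as the variable. We write down its solution and verify it.

\subsection{A conformal map}
Let $F={}_2F_1(-\frac16,\frac16;1;\cdot)$, which is holomorphic in $\Cc\setminus[1,\infty)$. For $\re Z>0$, we set
$$\psi(Z)=Z^{-1}F(1-Z^2).$$
We use the following standard facts~\cite[Chapter~15]{DLMF}. First, $\psi(1)=1$, $\psi(Z)=O(|Z|^{-2/3})$ at infinity, and $\psi(Z)=3/(\pi Z)+o(1)$ at $0$. Next, Pfaff's transformation gives
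\begin{equation}
\label{pfaff}
\psi(t)=t^{-4/3}\,{}_2F_1\big(\tfrac16,\tfrac76;1;1-t^{-2}\big)\qquad(t\ge1).
\end{equation}
Finally, the formula for the jump across the cut~\cite[(15.2.3)]{DLMF} reads
\begin{equation}
\label{jump}
\im F(1+y^2+i0)=-\frac{y^2}{12}\,{}_2F_1\big(\tfrac56,\tfrac76;2;-y^2\big)\qquad(y>0).
\end{equation}
On $[0,1]$, $F$ decreases from $1$ to $3/\pi$. Together with~\eqref{pfaff}, this shows that $\psi>0$ on $(0,\infty)$.

We substitute $u=t^{-2}$ in~\eqref{pfaff}, integrate term by term and use Gauss's summation formula. For real $n>-2/3$, this gives
\begin{equation}
\label{mellin}
c(n):=\frac1\pi\int_1^\infty\psi(t)\,t^{-n-1}dt=\frac1{2\pi}\,\frac{\Gamma(\frac n2+\frac13)\,\Gamma(\frac n2+\frac23)}{\Gamma(\frac n2+\frac12)\,\Gamma(\frac n2+\frac32)}.
\end{equation}
We introduce the constants
$$a_1=\frac2{\sqrt3}\,\frac{\Gamma(\frac13)}{\Gamma(\frac16)\Gamma(\frac76)},\qquad a_2=-\frac2{\sqrt3}\,\frac{\Gamma(-\frac13)}{\Gamma(-\frac16)\Gamma(\frac56)},\qquad\nu=\frac{4^{-2/3}}{a_1},$$
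and
\begin{equation}
\label{defb}
b=-\frac3{4^{1/3}}\,\frac{a_2}{a_1}=\frac{3\sqrt3\,\Gamma(1/3)^6}{32\pi^3}\approx1.936.
\end{equation}
The second expression follows from the reflection and duplication formulas.

For $Z\in\Cc\setminus[1,\infty)$, let
$$S(Z)=\frac1\pi\int_1^\infty\frac{\psi(t)}{t-Z}\,dt.$$
This function increases from $0$ to $+\infty$ on $(-\infty,1)$, and its jump across $(1,\infty)$ is $2i\psi$. We therefore obtain a holomorphic function $Q$ on the slit sector
$$\Sigma=\{\im Z>0\}\cup(1,\infty)\cup\{\re Z>0,\ \im Z<0\}$$
by setting $Q=\nu S$ in the upper half-plane and $Q=\nu(S+2i\psi)$ in the fourth quadrant. Let $w_0=\nu S(0)>0$ and
$$\cC=\{\nu S(z)+iy\ :\ 0<z<1,\ y\ge2\nu\psi(z)\},\qquad\cD=\{\im w>0\}\setminus\cC.$$
The set $\cC$ is the closed region above a smooth positive graph over $(w_0,\infty)$. This graph has the asymptotes $\re w=w_0$ and $\im w=2\nu$.

\begin{lem}
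\label{lemQ}
The function $Q$ maps $\Sigma$ conformally onto $\cD$. Its inverse $Z(w)$ extends continuously to $\partial\cD\setminus\{0\}$ and has the following properties.
\begin{enumerate}
\item[(a)] On $(0,\infty)$, $Z$ increases from $-\infty$ to $1$, and $Z(w_0)=0$. On $(-\infty,0)$, $iZ>0$. On $\partial\cC$, $Z(w)=Z(\re w)$.
\item[(b)] Let $w\to\infty$ in $\cD$. If $\re w\to+\infty$, then $Z(w)\to1$. If $\re w$ is bounded above, then $wZ(w)\to6i\nu/\pi$.
\item[(c)] Near $0$, $w^{3/2}Z(w)=-\frac14+\frac b2w+\cdots$ is a convergent power series with real coefficients.
\end{enumerate}
\end{lem}
\begin{proof}
We follow the boundary of $\Sigma$ in the positive direction. The upper side of $(-\infty,1)$ is mapped onto $(0,\infty)$. Near $Z=1$, the function $Q+\frac\nu\pi\psi(Z)\log(1-Z)$ is holomorphic, so $\re Q\to+\infty$ while $\im Q$ remains bounded. The lower side of $(0,1)$ is mapped bijectively onto $\partial\cC$. As $Z\to0$ in the fourth quadrant,
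\begin{equation}
\label{Qzero}
Q(Z)=\frac{6i\nu}{\pi Z}+w_0+o(1),
\end{equation}
and in particular $\re Q$ is bounded above.

We claim that $Q$ is real on the negative imaginary axis. For $|Z|<1$, we have $S(Z)=\sum_{n\ge0}c(n)Z^n$. By~\eqref{mellin} and analytic continuation,
$$S(Z)-S(-Z)=\frac Z3\,{}_2F_1\big(\tfrac56,\tfrac76;2;Z^2\big),\qquad\mbox{so}\qquad\im S(-iy)=-\frac y6\,{}_2F_1\big(\tfrac56,\tfrac76;2;-y^2\big).$$
The boundary value of $2i\psi$ at $-iy$ is $-2F(1+y^2+i0)/y$, so the claim follows from~\eqref{jump}. Finally, $Q\to0$ at infinity. To see this for $S$, we rotate the path of integration about $1$ by an angle $\pi/4$, away from $Z$.

We now apply the argument principle in $\Sigma$, truncated by small arcs at the two singular points and by a large arc. The image of the boundary winds once around a given point of $\cD$, and does not wind around a given point outside $\overline\cD$. Since $Q$ is an open map, it is a bijection onto $\cD$. As $\im Q>0$ in $\Sigma$, Hopf's lemma shows that $Q$ is strictly monotone on the negative imaginary axis, which is thus mapped onto $(-\infty,0)$. The boundary correspondence is one-to-one over $\partial\cD\setminus\{0\}$. This gives the continuous extension, (a) and~(b).

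The variable $\zeta=(-Z)^{-2/3}$ maps $\Sigma\cap\{|Z|>2\}$ onto an upper half-disc, and $Q$ is real on its diameter. By reflection, $Q=\nu\sum_{n\ge1}\tilde a_n\zeta^n$ with real $\tilde a_n$. Hence the meromorphic continuation of
$$\int_0^\infty S(-x)\,x^{s-1}dx=\frac{\pi\,c(-s)}{\sin\pi s}\qquad(0<s<2/3)$$
has the residue $-\tilde a_n$ at $s=2n/3$. By~\eqref{mellin}, we find $\tilde a_1=a_1$ and $\tilde a_2=a_2$. Inverting the series and using $\nu a_1=4^{-2/3}$, we obtain
$$Z=-\zeta^{-3/2}=-\frac14w^{-3/2}\Big(1+\frac32\,4^{2/3}\,\frac{a_2}{a_1}\,w+\cdots\Big),$$
which is~(c).
\end{proof}

\subsection{The inner potential}
Let $H$ be the primitive of $Z$ in $\cD$ whose expansion at $0$ has no constant term. We define $U$ on $\Cc\setminus\{0\}$ by
$$U=\re H\ \mbox{ in }\overline\cD\setminus(\cC\cup\{0\}),\qquad U(w)=U(\re w)\ \mbox{ in }\cC,\qquad U(\bar w)=U(w).$$
Let $\cC^*$ be the union of $\cC$ and of its mirror image in the real axis. All roots are principal ones. By Lemma~\ref{lemQ}(c), we have near $0$
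\begin{equation}
\label{Uzero}
U(w)=\re\Big(\frac1{2\sqrt w}+b\sqrt w+w^{3/2}\phi(w)\Big),
\end{equation}
where $\phi$ is a convergent power series with real coefficients. On $(0,\infty)$ we have $U'=Z$. So $U$ is convex there, it is minimal at $w_0$, and $U'$ increases to $1$.

\begin{lem}
\label{lemU}
The function $U$ is continuous, nonnegative, and zero on $(-\infty,0)$. Moreover:
\begin{enumerate}
\item[(a)] In $\Cc\setminus(-\infty,0]$, $U$ is subharmonic, and it is harmonic outside $\cC^*$.
\item[(b)] For fixed $\re P>0$, $U(P^2)$ is a nonincreasing function of $|\im P|$.
\item[(c)] If $0<t\le\re P$, then $U(P^2)\le U(t^2)+(\re P^2-t^2)^+$.
\item[(d)] For every $\alpha>0$, $(1+\alpha)U(w)-(\re w)^+$ is bounded below.
\end{enumerate}
\end{lem}
\begin{proof}
In $\cD$, we have $\nabla U=(\re Z,-\im Z)$. By Lemma~\ref{lemQ}(a) and~\eqref{Uzero}, $U$ vanishes on $(-\infty,0)$ and is harmonic across $(0,\infty)$. Integrating along vertical segments and using Lemma~\ref{lemQ}(b), we find
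\begin{equation}
\label{farright}
\re H(w)-U(\re w)\to0\qquad\mbox{as }\re w\to+\infty,\ w\in\overline\cD.
\end{equation}
On $\partial\cC$, this difference has zero gradient, because $Z(w)=Z(\re w)$. It is therefore constant on $\partial\cC$, and it vanishes there by~\eqref{farright}. Thus $U$ is $C^1$ across $\partial\cC$. Since $w\mapsto U(\re w)$ is convex, (a) follows.

The function $\arg Z+\frac12\arg Q(Z)$ is bounded and harmonic in $\Sigma$. By Lemma~\ref{lemQ}(a), its boundary values lie in $[0,\pi]$, except at finitely many points. Hence $\im(\sqrt w\,Z(w))\ge0$ in $\cD$. Let $P$ belong to the first quadrant. If $P^2\in\cD$, the derivative of $U(P^2)$ with respect to $\im P$ is $-2\im(PZ(P^2))\le0$. If $P^2\in\cC$, it is $-2\im P\;U'(\re P^2)\le0$. This proves~(b).

When $\im P\to\infty$ with $\re P$ bounded, the gradient of $P\mapsto U(P^2)$ is $O(1/|P|)$, by Lemma~\ref{lemQ}(b). This function vanishes for $\re P=0$, so it tends to $0$, and (b) gives $U\ge0$. Assertion (d) follows from $U\ge0$, from~\eqref{farright} and from $U'(t)\to1$.

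We turn to (c). If $\re P\le\sqrt{w_0}$, then $U(P^2)\le U((\re P)^2)\le U(t^2)$ by (b). For the other case, let $U_0(x)=U(\max\{x,w_0\})$. This is a $C^1$ function on $\Rr$, with $0\le U_0'<1$ and $U_0\le U$ on $(0,\infty)$. It is therefore enough to show that
$$d(w):=U(w)-U_0(\re w)\le0\qquad\mbox{if }\im w\ge0\mbox{ and }\re\sqrt w\ge\sqrt{w_0}.$$
We have $d=0$ on $\cC\cup[w_0,\infty)$, and $d\le0$ on the parabola $\re\sqrt w=\sqrt{w_0}$, by (b). The function $d$ has no critical point in $\cD$, because $\Sigma$ does not meet $[0,1)$. It only remains to check that $\limsup d\le0$ as $w\to\infty$ in $\cD$.

If $\re w\to+\infty$, this is~\eqref{farright}. If $\re w$ is bounded above, we move clockwise from $w$, along the circle centered at $0$, to the first point $w'\in\partial\cC$. Then $\re w'\to w_0$. On this arc, $\partial U/\partial(\arg w)=\re(iwZ)\to-6\nu/\pi<0$. Hence $U(w)\le U(w')=U(\re w')$, which tends to $U(w_0)=\min U_0$. This proves~(c).
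\end{proof}

\subsection{The expansion of the exponent}
We can now prove our second main result. We will repeatedly use the following fact: if a power series $\phi$ has real coefficients, then $|\im\phi(t)|\le|\im t|\sup_{|t'|\le|t|}|\phi'(t')|$.
\begin{theo}
\label{theoslender}
Let $\Omega=(-L/2,L/2)\times(0,T)$. Then, as $T/L\to0$,
$$\ell=L+\kappa\,(LT^2)^{1/3}+O\big(L^{-1/3}T^{4/3}\big),\qquad\kappa=2^{2/3}b=\frac{3^{3/2}\,\Gamma(1/3)^6}{2^{13/3}\,\pi^3}.$$
\end{theo}
\begin{proof}
We have to show that $\gamma=1+bh^2+O(h^4)$ for $\overline\Omega=[-1,1]\times[0,h^3]$. We set $\alpha=C_1h^2$, where $C_1$ is a large absolute constant, and we take $h$ small.

\smallskip
{\it Step 1: the upper bound.} Let $\delta>0$. With $w=1+p^2$, we define
$$\Psi(p)=\re\sqrt w+(1+\alpha)\Big(hU(h^2w)-\re\frac1{2\sqrt w}\Big)+\delta\re w^{1/4}.$$
By~\eqref{Uzero} and Lemma~\ref{lemU}, $\Psi$ is continuous on $\Cc$ and nonnegative on $E$. It is harmonic in the open set $O=\{p\notin E:h^2w\notin\cC^*\}$, which is connected and unbounded. Since $|k|=\re\sqrt{w-1}$, we can write
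$$\Psi(p)-|k|=(1+\alpha)hU(h^2w)+\re r(w)+\delta\re w^{1/4},$$
where
$$r(w)=\sqrt w-\sqrt{w-1}-\frac{1+\alpha}{2\sqrt w}=-\frac\alpha2w^{-1/2}+\frac18w^{-3/2}+\cdots\qquad(|w|>1).$$
Lemma~\ref{lemU}(d) implies that
\begin{equation}
\label{growth}
\Psi(p)-|k|-h^3(\re p^2)^+\to+\infty\qquad\mbox{as }|p|\to\infty.
\end{equation}
For $\re w\ge w_0/h^2$ and $\theta=\arg w\in[0,\pi/2)$, we have
$$-\im r'(w)=|w|^{-3/2}\Big(\frac\alpha4\sin\frac{3\theta}2+O(h^2\theta)\Big)\ge0$$
if $C_1$ is large. Thus $\re r(w)\ge r(\re w)$ in this half-plane, where we also have $\re w^{1/4}\ge(\re w)^{1/4}$. Consequently, if $h^2w\in\cC^*$, the real point $p'=\operatorname{sign}(k)\sqrt{\re p^2}$ satisfies
\begin{equation}
\label{jumpPsi}
\Psi(p)-|k|\ge\Psi(p')-|p'|.
\end{equation}

Let now $(\Phi,G)$ be admissible, normalized by $\sup_E\Phi=0$. We have $\Phi(p)\le\Phi(0)+|k|+h^3(\re p^2)^+$. By~\eqref{growth}, $\Phi-\Psi$ tends to $-\infty$ at infinity, so it attains its maximum. If $h^2w\in\cC^*$, then
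$$\Phi(p)\le G(k,p'^2)\le G(p',p'^2)+|k-p'|=\Phi(p')+|k|-|p'|.$$
Together with~\eqref{jumpPsi}, this gives $(\Phi-\Psi)(p)\le(\Phi-\Psi)(p')$, and $p'\in O$. The maximum is therefore attained in $O\cup E$. The strong maximum principle excludes $O$, so $\Phi\le\Psi$ on $\Cc$. We evaluate at $p=0$ and let $\delta\to0$. By~\eqref{Uzero},
$$\gamma\le1+(1+\alpha)\big(hU(h^2)-\tfrac12\big)=1+bh^2+O(h^4).$$

\smallskip
{\it Step 2: a subharmonic competitor.} Let $\beta=(1-2\alpha)bh^2$. For $k\ge0$, we set
$$W(p)=hU(h^2p^2)-\re\frac1{2p},\qquad u(p)=(1+\beta)\re\big(\sqrt{1+p^2}-p\big)+(1-\alpha)W(p),$$
and $\Phi(p)=k+u(p)$. We extend $\Phi$ to $\Cc$ as an even function of $k$. For small $h|p|$, \eqref{Uzero} reads
\begin{equation}
\label{W}
W(p)=\re\big(bh^2p+h^4p^3\phi(h^2p^2)\big).
\end{equation}
The function $\Phi$ is continuous, it vanishes on $E$, and $\Phi(0)=1+\beta$. It is subharmonic for $k\ne0$, and we check the submean inequality on the imaginary axis.

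Since $U\ge0$ and $\re\sqrt{1+p^2}\ge|k|$, we have $\Phi\ge|k|(1-\frac12|p|^{-2})\ge0$ near $E$. This settles the points of $E$. For $|p|<1$, \eqref{W} gives
$$\Phi(p)-(1+\beta)\re\sqrt{1+p^2}=|k|\big(\alpha bh^2+O(h^4)\big),$$
which vanishes for $k=0$ and is nonnegative if $C_1$ is large. Hence $\Phi$ is subharmonic on $\Cc$.

\smallskip
{\it Step 3: the ridge inequality.} We claim that
\begin{equation}
\label{ridge}
u(p)\le u(t)+h^3(\re p^2-t^2)^+\qquad\mbox{for }0\le t\le k.
\end{equation}
Let $k_1=c_1/h$, where $c_1$ is a small absolute constant, chosen before $C_1$. Let $p$ lie in the open first quadrant.

Assume first that $|p|\le k_1$. The number $\omega=p/\sqrt{1+p^2}$ lies in the first quadrant, and $\im\omega^2=\im p^2/|1+p^2|^2$. Since $k_1\ge1$, we obtain
$$\im\omega\ge\frac{\im\omega^2}{2|\omega|}\ge\frac{\im p^2}{2(1+|p|^2)^2}\ge\frac{h^4}{8c_1^4}\im p^2.$$
By~\eqref{W}, $\partial_\xi u=-(1+\beta)\im\omega+O(h^4\im p^2)$, which is nonpositive if $c_1$ is small. Similarly, for $0\le t\le k_1$,
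$$u'(t)\le-\frac1{2(1+t^2)}+O(h^2)\le-\frac{h^2}{4c_1^2}+O(h^2)<0.$$

Assume now that $|p|\ge k_1$. We write $u=(1-\alpha)hU(h^2p^2)+\re\tilde r(p)$, with
$$\tilde r(p)=(1+\beta)\big(\sqrt{1+p^2}-p\big)-\frac{1-\alpha}{2p},\qquad\tilde r'(p)=-\frac{\alpha+\beta}2p^{-2}+O(p^{-4}).$$
Here $\tilde r'$ is a power series in $p^{-2}$ with real coefficients, and $|p|^{-2}\le\alpha/(C_1c_1^2)$. If $C_1c_1^2$ is large, it follows that $\im\tilde r'(p)\ge0$ and that $\tilde r$ decreases on $[k_1,\infty)$. By Lemma~\ref{lemU}(b), we find again $\partial_\xi u\le0$.

We have shown that $u(p)\le u(k)$ for $k\ge0$, and that $u$ decreases on $[0,k_1]$. This gives~\eqref{ridge} when $k\le k_1$. If $k_1\le t\le k$, then $\re\tilde r(p)\le\tilde r(k)\le\tilde r(t)$, and~\eqref{ridge} follows from Lemma~\ref{lemU}(c). The case $t<k_1<k$ follows from the case $t=k_1$.

\smallskip
{\it Step 4: the convex function.} Let $\varphi$ be a continuous subharmonic function on a vertical strip, with $\varphi(q)\le\varphi(\re q)$. Then $q\mapsto\varphi(\re q)$ satisfies the submean inequality, so $\varphi$ is convex on the real axis. By~\eqref{ridge}, this applies to $\Phi$ and to $q\mapsto u(\sqrt q)$. Hence $\Phi$ is convex on $\Rr$, and $t\mapsto u(\sqrt t)$ is convex on $(0,\infty)$. The slope of the latter function is at most $h^3$, by~\eqref{ridge} with $p$ real.

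Since $u(t)\to+\infty$, $u$ attains its minimum on $[0,\infty)$ at some $k_*\ge k_1$. We set $G=\max\{G_a,G_b\}$, where
$$G_a(y)=|y_1|+u\big(\min\{|y_1|,k_*\}\big),\qquad G_b(y)=|y_1|+u\Big(\sqrt{\max\{y_2,k_*^2\}}\Big).$$
By the choice of $k_*$, both functions are convex, with subgradients in $[-1,1]\times[0,h^3]$.

If $|k|\le k_*$, then $\Phi(p)\le\Phi(k)=G_a(Y(p))$. If $|k|\ge k_*$, then~\eqref{ridge} with $t^2=\max\{\re p^2,k_*^2\}$ gives $\Phi(p)\le G_b(Y(p))$. For real $p$, we have $G(Y(p))=|p|+\max\{u(|p|),u(k_*)\}=\Phi(p)$. The pair $(\Phi,G)$ is therefore admissible, and
$$\gamma\ge1+\beta=1+bh^2-2C_1bh^4.$$
This completes the proof.
\end{proof}

\subsection{Two remarks on the role of the geometry}
\begin{rem}
\label{remwall}
The segment $[-a,a]\times\{0\}$ has exponent $a$. Indeed, the pair formed by $a\re\sqrt{1+p^2}$ and $a\sqrt{1+y_1^2}$ is admissible; it corresponds to the extremal function $\cosh(va\sqrt{1+p^2})$ of antenna theory~\cite{Dolph,Maas}. Conversely, the maximum principle bounds every admissible $\Phi$ with $\sup_E\Phi=0$ by $a\re\sqrt{1+p^2}+\delta\re(1+p^2)^{1/4}$, for all $\delta>0$.

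For a wall-sided hull $f=f(x)$ on the rectangle, $A_f(i\lambda)$ is the amplitude of a density on the segment with $a=L/2$, multiplied by $(1-e^{-vT\lambda^2})/(vT\lambda^2)$. Applying~\eqref{supL2} to this density, we obtain $R(v,f)\ge c\,e^{-vL}$ for $v\ge1$, with $c>0$ independent of $v$ and of the wall-sided hull $f\in C_V$. For small $T/L$, Theorem~\ref{theoslender} thus shows that these hulls miss the least wave resistance by an exponentially large factor.
\end{rem}

\begin{rem}
The second term of~\eqref{slender} does not require vertical ends. Let $\Omega$ be any open convex set which lies between $(-L/2+T,L/2-T)\times(0,T)$ and $(-L/2,L/2)\times(0,T)$. By monotonicity of $\gamma$, we have $\ell=L+\kappa(LT^2)^{1/3}+O(T)$ as $T/L\to0$.
\end{rem}

\section{Conclusion and perspectives}
For a bounded convex center plane in deep water, we have found the exact exponential size of the least value of Michell's integral at low speed. Krein's obstruction to waveless ships is measured by a single length $\ell$, and for a slender rectangle the draft contributes $\kappa(LT^2)^{1/3}$ to this length at leading order.

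Several questions remain open. We have not determined the subexponential factor in~\eqref{law}, and we do not know whether $\ell$ has a closed form for a fixed ratio $T/L$. Nonconvex center planes and water of finite depth are not covered. Finally, problem~\eqref{defgamma} is a convex program, so it could be solved numerically in order to find the range of drafts for which~\eqref{slender} is accurate.

\begin{thebibliography}{99}
\bibitem{BE} W.~Bergweiler and A.~Eremenko, Distribution of zeros of polynomials with positive coefficients, \emph{Ann. Acad. Sci. Fenn. Math.} 40 (2015); arXiv:1409.4640.
\bibitem{DP1} J.~Dambrine and M.~Pierre, Regularity of optimal ship forms based on Michell's wave resistance, \emph{Appl. Math. Optim.} 82 (2020); hal-01383229.
\bibitem{DP2} J.~Dambrine and M.~Pierre, Continuity with respect to the speed for optimal ship forms based on Michell's formula, \emph{Math. Control Relat. Fields} 13 (2023); hal-02871885.
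\bibitem{DPR} J.~Dambrine, M.~Pierre and G.~Rousseaux, A theoretical and numerical determination of optimal ship forms based on Michell's wave resistance, \emph{ESAIM Control Optim. Calc. Var.} 22 (2016), 88--111; arXiv:1410.2800.
\bibitem{Dolph} C.~L.~Dolph, A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level, \emph{Proc. IRE} 34 (1946), 335--348.
\bibitem{Fuchs} W.~H.~J.~Fuchs, On the eigenvalues of an integral equation arising in the theory of band-limited signals, \emph{J. Math. Anal. Appl.} 9 (1964), 317--330.
\bibitem{Gotman} A.~Sh.~Gotman, Study of Michell's integral and influence of viscosity and ship hull form on wave resistance, \emph{Oceanic Engineering International} 6 (2002), 74--115.
\bibitem{Hormander} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed., North-Holland, 1990.
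\bibitem{Kostyukov} A.~A.~Kostyukov, \emph{Theory of Ship Waves and Wave Resistance}, Effective Communications Inc., Iowa City, 1968.
\bibitem{Linnik_Ostrovskii} Yu.~V.~Linnik and I.~V.~Ostrovskii, \emph{Decomposition of Random Variables and Vectors}, Amer. Math. Soc., 1977.
\bibitem{Maas} G.~J.~van der Maas, A simplified calculation for Dolph--Tchebycheff arrays, \emph{J. Appl. Phys.} 25 (1954), 121--124.
\bibitem{Maruo_Bessho} H.~Maruo and M.~Bessho, Ships of minimum wave resistance, \emph{Selected Papers, J. Soc. Naval Arch. Japan} 3 (1969), 1--18.
\bibitem{Michell} J.~H.~Michell, The wave-resistance of a ship, \emph{Philos. Mag.} (5) 45 (1898), 106--123.
\bibitem{DLMF} F.~W.~J.~Olver et al. (eds.), \emph{NIST Handbook of Mathematical Functions}, Cambridge University Press, 2010.
\bibitem{Trinh_Chapman} P.~H.~Trinh and S.~J.~Chapman, Waveless ships in the low speed limit: results for multi-cornered hulls, arXiv:1304.5423.
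\bibitem{Wehausen} J.~V.~Wehausen, The wave resistance of ships, \emph{Adv. Appl. Mech.} 13 (1973), 93--245.
\end{thebibliography}

\end{document}
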